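# Sharp exceptional sets for the convergence of a bundle-type method for linearly perturbed DC programs

Claude

*Autonomous unpublished manuscript*

**Abstract**
Kanzow and Neder proved that the accumulation points of their DC bundle algorithm are critical. We study the same method for the objectives $g(x)-h(x)-v^Tx$, where $g,h$ are arbitrary finite convex functions on $\mathbb R^n$. For all $v$ outside a set of $\sigma$-finite $(n-1)$-dimensional Hausdorff measure, every sequence of iterates that has an accumulation point converges. For $0<\alpha<1$ and all $v$ outside a set of Hausdorff dimension at most $\max\{n-2\alpha,0\}$, every bounded sequence of iterates meets the stopping tolerance $\delta$ after $o(\delta^{-\alpha})$ serious steps, compared with the general bound $O(\delta^{-1})$. No smoothness, definability or Kurdyka–Łojasiewicz property is assumed. For $n\ge2$, examples with suitably chosen algorithmic parameters show that neither dimension bound can be lowered.

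**Keywords** DC optimization · Bundle method · Convergence of iterates · Generic properties · Hausdorff dimension

## 1 Introduction

We consider the family of DC programs

$$\min_{x\in\mathbb R^n}\ f_v(x):=g(x)-h(x)-v^Tx, \tag{$P_v$}$$

where $g,h:\mathbb R^n\to\mathbb R$ are convex and possibly nonsmooth. The vector $v\in\mathbb R^n$ is called the *tilt*. A point $x$ is *critical* for $(P_v)$ if $v\in\partial g(x)-\partial h(x)$.

The DC Bundle Algorithm (DCBA) of Kanzow and Neder [14] needs only values and subgradients of the two components. Their main result [14, Theorem 3.6] says that all accumulation points of the iterates are critical. The proof of [14, Theorem 3.7] also bounds the number of serious steps for a tolerance $\delta$ by $O(\delta^{-1})$. Convergence of the iterates is not established there.

Subsequential results for other inexact DC methods are given in [10, 24], and worst-case rates for the classical DC algorithm in [1, 12]. Stronger notions of stationarity, which we do not pursue, are treated in [13, 17]. Convergence of the entire sequence is usually derived from a Kurdyka–Łojasiewicz inequality for the objective or an auxiliary function [3, 4, 16, 22]. Such an inequality holds for semialgebraic data, but not for general convex components. Without it, descent trajectories can fail to converge even for smooth functions [2].

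Degeneracy can also be removed by a generic tilt. This approach goes back to [20] for smooth programs and is developed for semialgebraic functions in [7]. It relies on Sard's theorem or on stratifications, and hence again on structure that $g$ and $h$ need not have.

Here we assume only convexity and determine how large the set of bad tilts can be.

1. Outside a set of tilts of $\sigma$-finite $(n-1)$-dimensional measure, every DCBA sequence with an accumulation point converges. Outside a set of dimension at most $n-1$, it also has finite length.
2. Let $0<\alpha<1$. Outside a set of dimension at most $\max\{n-2\alpha,0\}$, every bounded DCBA sequence needs only $o(\delta^{-\alpha})$ serious steps.
3. For $n\ge2$, neither $n-1$ nor $n-2\alpha$ can be replaced by a smaller number.

The exceptional sets are independent of the starting point, the parameters and the selected subgradients. A prescribed tilt, such as $v=0$, may be exceptional; our examples show that this cannot be excluded.

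The geometric idea behind the upper bounds is the covering of a convex body by caps, due to Ewald, Larman and Rogers [8]; see also [5]. Fu, Pokorný and Rataj [11] used it to bound the $n$-dimensional Minkowski content of the graph of the Clarke subdifferential of a DC function. This is the closest earlier work, and the first assertion in item 1 is close to what slicing such an estimate gives. We add control of $\epsilon$-subgradients and objective values on each piece of the covering. This turns the covering into a count of iterations, in the spirit of Yomdin's estimates for near-critical values [23]. One of our examples adapts the Cantor-type construction of Whitney [21].

Section 2 collects the tools and recalls the algorithm. Section 3 contains the convergence theory and Section 4 the examples. Section 5 concludes.

## 2 Preliminaries

We first list the known results that will be used, and then extract three properties of DCBA on which the analysis rests.

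### 2.1 Tools from convex analysis and measure theory

Let $\mathbb B$ be the closed Euclidean unit ball. We write $\operatorname{vol}$ for Lebesgue measure, $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension. For $t\ge0$, the set

$$\partial_tg(x)=\{\xi\mid g(y)\ge g(x)+\xi^T(y-x)-t\ \ \forall y\}$$

is nonempty, convex and compact. It is uniformly bounded when $x$ and $t$ are bounded. We define

$$C_t(x):=\partial_tg(x)-\partial_th(x)+\sqrt t\,\mathbb B .$$

These sets increase with $t$, and $x$ is critical for $(P_v)$ exactly when $v\in C_0(x)$. Passing to the limit in the subgradient inequalities shows that

$$v\in C_{t_k}(x^k),\quad x^k\to x,\quad t_k\to0\quad\Longrightarrow\quad v\in C_0(x). \tag{2.1}$$

If $P\subset\mathbb R^n$ is a convex body with centroid $c$, then $-(P-c)\subset n(P-c)$; see [19]. Consequently,

$$c+\tfrac1{n+1}(P-P)\subset P. \tag{2.2}$$

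The examples require two further facts.

**(W)** (Whitney–Glaeser extension; see [6].) Let $S\subset\mathbb R^2$. Suppose $W:S\to\mathbb R$ and $G:S\to\mathbb R^2$ satisfy

$$\|G(y)-G(y')\|\le M\|y-y'\|,\qquad |W(y')-W(y)-G(y)^T(y'-y)|\le M\|y-y'\|^2$$

on $S$. Then $W$ has a differentiable extension to $\mathbb R^2$ whose gradient equals $G$ on $S$ and is Lipschitz, with constant at most an absolute multiple of $M$.

**(D)** ([9, Example 4.6 and Chapter 7].) Let $\Gamma\subset\mathbb R$ be the intersection of nested finite unions of closed intervals. Suppose each interval of level $k-1$ contains $N_k\ge2$ intervals of level $k$, separated by gaps of at least $R_k$, where $R_k$ is positive and strictly decreasing. Then

$$\dim\Gamma\ge\liminf_{k\to\infty}\frac{\log(N_1\cdots N_{k-1})}{-\log(N_kR_k)}.$$

Moreover, $\dim(A\times B)\ge\dim A+\dim B$ for nonempty Borel sets $A,B$.

### 2.2 The DC bundle algorithm

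The following is [14, Algorithm 3.1], applied to the components $g-v^T(\cdot)$ and $h$.

**Algorithm 2.1** (DCBA)

(S.0) Choose $x^0\in\mathbb R^n$, $\beta,m\in(0,1)$ and $\mu\in(0,m]$. Set $l:=0$.

(S.1) Take $s^l\in\partial h(x^l)$ and put $\phi_l(x):=g(x)-(v+s^l)^Tx$. Start the bundle with one pair $(w,0)$, where $w\in\partial\phi_l(x^l)$.

(S.2) For the current bundle $\{(w^j,e_j)\}$, let $\lambda$ minimize $\frac12\|\sum_j\lambda_jw^j\|^2+\sum_j\lambda_je_j$ over the unit simplex. Set

$$d:=-\sum_j\lambda_jw^j,\qquad \epsilon:=\sum_j\lambda_je_j,\qquad \zeta:=-\|d\|^2-\epsilon .$$

If $\zeta=0$, stop. If $\phi_l(x^l+d)\le\phi_l(x^l)+m\zeta$ (*serious step*), set $(d^l,\zeta_l):=(d,\zeta)$ and go to (S.3). Otherwise (*null step*), delete the pairs with $\lambda_j=0$, add a pair $(w,e)$ with

$$w\in\partial\phi_l(x^l+d),\qquad e:=\phi_l(x^l)-\phi_l(x^l+d)+w^Td,$$

and repeat (S.2).

(S.3) Choose $\bar\tau_l\ge1$. Let $\tau_l$ be the largest $\tau\in\{\bar\tau_l\beta^j\mid j\ge0\}\cup\{1\}$ with $f_v(x^l+\tau d^l)\le f_v(x^l)+\mu\tau^2\zeta_l$.

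(S.4) Set $x^{l+1}:=x^l+\tau_ld^l$, increase $l$ by one and go to (S.1).

Every pair in the bundle satisfies $w^j\in\partial_{e_j}\phi_l(x^l)$. Hence $-d\in\partial_\epsilon g(x^l)-v-s^l$, so that each pass through (S.2) gives

$$v\in C_{|\zeta|}(x^l). \tag{2.3}$$

The next estimate is standard for bundle methods; cf. [15].

**Lemma 2.2** *Fix $v$, $m$ and a bounded set $X$. There is a constant $c$ such that, whenever $x^l\in X$, we have $|\zeta|\le c/k$ after $k\ge1$ null steps at $x^l$.*

*Proof* Let $\omega_k=\frac12\|d\|^2+\epsilon$ be the optimal value in (S.2) after $k$ null steps. Then $\omega_k\le|\zeta|\le2\omega_k$. The previous solution stays feasible after a null step, so $\omega_k\le\omega_0$. Thus all trial points lie in a fixed bounded set, and all bundle vectors have norm at most some $M>0$.

At a null step, the new pair satisfies $e-w^Td<m|\zeta|$. Give it weight $\theta\in[0,1]$ and give the previous solution weight $1-\theta$. This yields

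$$\omega_{k+1}\le\omega_k-\theta(1-m)\omega_k+2\theta^2M^2 .$$

The choice $\theta=(1-m)\omega_k/(4M^2)\le1$ gives $\omega_{k+1}\le\omega_k-(1-m)^2\omega_k^2/(8M^2)$. Therefore $\omega_k\le8M^2/((1-m)^2k)$. □

If the algorithm stops at $x^l$ or makes infinitely many null steps there, then $x^l$ is critical by (2.1), (2.3) and Lemma 2.2. In the remaining case it generates an infinite sequence $\{x^l\}$, which we call a *run* for $(P_v)$. The uniform convexity of $g$ assumed in [14] will not be needed. The following lemma restates the analysis of [14, Section 3.1] in our notation.

**Lemma 2.3** *For a run, the numbers $t_l:=\tau_l^2|\zeta_l|$ satisfy $t_l\ge|\zeta_l|>0$ and*

$$v\in C_{t_l}(x^l),\qquad f_v(x^{l+1})\le f_v(x^l)-\mu t_l,\qquad\|x^{l+1}-x^l\|^2\le t_l. \tag{2.4}$$

*If the run has an accumulation point, then $\sum_lt_l<\infty$ and every accumulation point is critical.*

*Proof* Since $s^l\in\partial h(x^l)$,

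$$f_v(x^l+d^l)-f_v(x^l)\le\phi_l(x^l+d^l)-\phi_l(x^l)\le m\zeta_l\le\mu\zeta_l .$$

Hence $\tau_l\ge1$, and (2.4) follows from (2.3) and (S.3). The value of $f_v$ at an accumulation point is a lower bound for the decreasing sequence $\{f_v(x^l)\}$. Thus $\sum_lt_l<\infty$, and (2.1) gives criticality. □

## 3 Convergence outside small sets of tilts

We first show that few tilts admit many essentially different approximate critical points. We then count iterations in terms of these points.

### 3.1 A covering of the approximate critical points

Put $K:=12n+17$ and $\kappa:=1/(2n+2)$. For $t>0$, define the convex bodies

$$P_t(x):=\partial_tg(x)+\partial_th(x)+x+\sqrt t\,\mathbb B,\qquad Q_t(x):=c_t(x)+\kappa\big(P_t(x)-P_t(x)\big),$$

where $c_t(x)$ is the centroid of $P_t(x)$. By (2.2),

$$Q_t(x)\subset Q_t(x)+\kappa\big(P_t(x)-P_t(x)\big)\subset P_t(x). \tag{3.1}$$

The subdifferentials are added in $P_t$ and subtracted in $C_t$. Nevertheless, the two sets have the same difference body:

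$$C_t(x)-C_t(x)=P_t(x)-P_t(x). \tag{3.2}$$

**Lemma 3.1** *If $Q_t(x)\cap Q_t(y)\ne\emptyset$, then*

$$\|x-y\|\le\sqrt{2Kt},\qquad C_t(x)\subset C_{Kt}(y),\qquad |f_v(x)-f_v(y)|\le2Kt\quad\forall v\in C_t(x).$$

*Proof* Let $\psi:=g+h+\frac12\|\cdot\|^2$, and consider the affine function

$$\ell(w):=\psi(y)-\psi(x)-w^T(y-x).$$

For $\xi\in\partial_tg(x)$ and $s\in\partial_th(x)$, the numbers

$$a:=g(y)-g(x)-\xi^T(y-x),\qquad b:=h(y)-h(x)-s^T(y-x)$$

are at least $-t$. For $\|e\|\le\sqrt t$ we obtain

$$\ell(\xi+s+x+e)=a+b+\tfrac12\|y-x\|^2-e^T(y-x)\ge-3t. \tag{3.3}$$

So $\ell\ge-3t$ on $P_t(x)$. Interchanging $x$ and $y$ gives $\ell\le3t$ on $P_t(y)$.

Take $p\in Q_t(x)\cap Q_t(y)$ and $w\in P_t(x)$. By (3.1), we have $p\in P_t(y)$ and $p+\kappa(p-w)\in P_t(x)$. Therefore

$$-3t\le(1+\kappa)\ell(p)-\kappa\ell(w)\le3(1+\kappa)t-\kappa\ell(w),$$

that is, $\ell(w)\le(3+6/\kappa)t=(K-2)t$. Now (3.3) with $e=0$ gives

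$$(a+t)+(b+t)+\tfrac12\|y-x\|^2\le Kt .$$

The three summands are nonnegative, so each is at most $Kt$. This proves the first claim.

By the definitions of $a$ and $b$, we have $\xi\in\partial_{a+t}g(y)$ and $s\in\partial_{b+t}h(y)$. This proves the second claim. Finally, if $v=\xi-s+e$ with $\|e\|\le\sqrt t$, then

$$|f_v(y)-f_v(x)|=|a-b-e^T(y-x)|\le Kt+\sqrt{2K}\,t\le2Kt. \qquad\square$$

Fix $\varrho\in\mathbb N$. The sets $P_t(x)$ with $x\in\varrho\mathbb B$ and $0<t\le1$ lie in a common ball $Z_\varrho$. Each $Q_t(x)$ contains a ball of radius $2\kappa\sqrt t$. For each $t\in(0,1]$, we can therefore fix a finite set $Y_{\varrho,t}\subset\varrho\mathbb B$ of largest cardinality such that the sets $Q_t(y)$, $y\in Y_{\varrho,t}$, are pairwise disjoint. By maximality,

$$\text{for each }x\in\varrho\mathbb B\text{ there is }y\in Y_{\varrho,t}\text{ with }Q_t(x)\cap Q_t(y)\neq\emptyset. \tag{3.4}$$

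Define the multiplicity

$$M_{\varrho,t}(v):=\#\{y\in Y_{\varrho,t}\mid v\in C_{Kt}(y)\}.$$

**Lemma 3.2** *There is a constant $A_\varrho$ such that, for all $t\in(0,1]$ and $N>0$, the set $\{v\mid M_{\varrho,t}(v)\ge N\}$ can be covered by at most $A_\varrho N^{-1}t^{-n/2}$ balls of radius $2\sqrt t$.*

*Proof* If $\xi_0\in\partial g(y)$ and $\xi\in\partial_{4Kt}g(y)$, then $\xi_0+(\xi-\xi_0)/(4K)\in\partial_tg(y)$. The same holds for $h$. Thus $C_{4Kt}(y)$ lies in a translate of $4K\,C_t(y)$. Since $C_t(y)$ lies in a translate of its difference body, (3.2) gives

$$\sum_{y\in Y_{\varrho,t}}\operatorname{vol}C_{4Kt}(y)\le(4K/\kappa)^n\sum_{y\in Y_{\varrho,t}}\operatorname{vol}Q_t(y)\le(4K/\kappa)^n\operatorname{vol}Z_\varrho .$$

Suppose $v_1,\dots,v_p$ have multiplicity at least $N$ and mutual distances greater than $2\sqrt t$. The balls $v_i+\sqrt t\,\mathbb B$ are disjoint, and each lies in at least $N$ of the sets $C_{4Kt}(y)$. Hence

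$$p\,N\,t^{n/2}\operatorname{vol}\mathbb B\le(4K/\kappa)^n\operatorname{vol}Z_\varrho .$$

A maximal family of such points supplies the centers of the covering. □

### 3.2 Convergence and number of iterations

**Lemma 3.3** *Let a run for $(P_v)$ be contained in $\varrho\mathbb B$, and let $t\in(0,1]$. Then*

$$\#\{l\mid t/4<t_l\le t\}\le(1+16K/\mu)\,M_{\varrho,t}(v).$$

*Proof* For each such $l$, we have $v\in C_t(x^l)$ by (2.4). Assign to $x^l$ a point $y$ as in (3.4). By Lemma 3.1, this point is counted in $M_{\varrho,t}(v)$, and $|f_v(x^l)-f_v(y)|\le2Kt$. The objective values at two distinct indices under consideration differ by at least $\mu t/4$. Hence at most $1+16K/\mu$ indices are assigned to the same $y$. □

We can now prove the main result.

**Theorem 3.4** *Let $g,h:\mathbb R^n\to\mathbb R$ be convex. There are sets $E\subset\mathbb R^n$ and $E_\alpha\subset\mathbb R^n$, $0<\alpha<1$, determined by $g$ and $h$, with the following properties.*

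*(a) $E$ is a countable union of sets of finite $\mathcal H^{n-1}$-measure. If $v\notin E$, then every run for $(P_v)$ that has an accumulation point converges to a critical point.*

*(b) $\dim E_\alpha\le\max\{n-2\alpha,0\}$. If $v\notin E_\alpha$, then every bounded run for $(P_v)$ satisfies*

$$\sum_{l=0}^\infty\big(\tau_l^2|\zeta_l|\big)^\alpha<\infty .$$

*(c) $\dim(E\cup E_{1/2})\le n-1$. If $v\notin E\cup E_{1/2}$, then every run for $(P_v)$ that has an accumulation point satisfies $\sum_l\|x^{l+1}-x^l\|<\infty$.*

*Proof* (a) Define

$$E:=\bigcup_{\varrho,p\in\mathbb N}\big\{v\ \big|\ M_{\varrho,4^{-j}}(v)\ge2^j/p\ \text{ for all }j\ge0\big\}.$$

By Lemma 3.2, the set with indices $\varrho,p$ is covered, for every $j$, by at most $A_\varrho p\,2^{j(n-1)}$ balls of radius $2^{1-j}$. Its $\mathcal H^{n-1}$-measure is therefore finite.

Suppose a run has an accumulation point $\bar x$ but does not converge. Then there is $r>0$ with $\|x^l-\bar x\|>r$ for infinitely many $l$. By Lemma 2.3, the steps tend to zero. Hence every $\sigma\in[0,r]$ is an accumulation point of $\{\|x^l-\bar x\|\}$. The run thus has an accumulation point $x_\sigma$ with $\|x_\sigma-\bar x\|=\sigma$, and $x_\sigma$ is critical.

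Take an integer $\varrho\ge\|\bar x\|+r$ and $t=4^{-j}$. By (3.4) and Lemma 3.1, each $x_\sigma$ lies within $\sqrt{2Kt}$ of a point counted in $M_{\varrho,t}(v)$. Consequently, $[0,r]$ is covered by $M_{\varrho,t}(v)$ intervals of length $2\sqrt{2Kt}$. This gives $M_{\varrho,4^{-j}}(v)\ge2^jr/\sqrt{8K}$ for all $j$, so $v\in E$.

(b) For $a>0$, let

$$G_{\varrho,a}:=\big\{v\ \big|\ M_{\varrho,4^{-j}}(v)\ge4^{ja}\text{ for infinitely many }j\big\}.$$

The tilts satisfying the inequality for a given $j$ are covered by at most $A_\varrho2^{j(n-2a)}$ balls of radius $2^{1-j}$. If $s>\max\{n-2a,0\}$, the series $\sum_j2^{j(n-2a-s)}$ converges, and so $\mathcal H^s(G_{\varrho,a})=0$. It follows that

$$E_\alpha:=\bigcup_{\varrho\in\mathbb N}\ \bigcap_{0<a<\alpha}G_{\varrho,a}$$

has dimension at most $\max\{n-2\alpha,0\}$.

Let $v\notin E_\alpha$ and consider a run in $\varrho\mathbb B$. There is $a<\alpha$ with $M_{\varrho,4^{-j}}(v)<4^{ja}$ for all large $j$. Lemma 3.3 yields

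$$\sum_{l:\,t_l\le1}t_l^\alpha\le(1+16K/\mu)\sum_{j\ge0}4^{-j\alpha}M_{\varrho,4^{-j}}(v)<\infty .$$

By Lemma 2.3, only finitely many $t_l$ exceed one.

(c) The dimension bound follows from (a) and (b). The run is bounded by (a). Now apply (b) with $\alpha=1/2$ and use $\|x^{l+1}-x^l\|\le\sqrt{t_l}$. □

The practical stopping rule of [14] is the test $|\zeta|<\delta$ in (S.2). For a given run, let $N(\delta)$ be the number of serious steps completed before this test is first met.

**Corollary 3.5** *Let $0<\alpha<1$ and $v\notin E_\alpha$. Every bounded run for $(P_v)$ satisfies $N(\delta)=o(\delta^{-\alpha})$ as $\delta\downarrow0$. The total number of serious and null steps before the test is met is $o(\delta^{-1-\alpha})$.*

*Proof* We have

$$\delta^\alpha N(\delta)\le\sum_l\min\{\delta,|\zeta_l|\}^\alpha .$$

The right-hand side tends to zero by Theorem 3.4(b) and dominated convergence. By Lemma 2.2, each of the $N(\delta)+1$ inner loops makes $O(1/\delta)$ steps before it ends or the test is met. □

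The constants here depend on the problem and on the dimension. Unlike a statement for almost every tilt, Theorem 3.4 also controls entire one-parameter families of problems.

**Corollary 3.6** *Let $n\ge2$ and $u\ne0$. Almost every line parallel to $u$ has the following two properties.*

*(a) For all but countably many tilts on the line, every run with an accumulation point converges.*

*(b) For every tilt on the line and every $\alpha\in(1/2,1)$, every bounded run satisfies $N(\delta)=o(\delta^{-\alpha})$.*

*Proof* A set of finite $\mathcal H^{n-1}$-measure meets almost every line parallel to $u$ in finitely many points [18, Theorem 7.7]. This gives (a). For $\alpha>1/2$, the projection of $E_\alpha$ onto $u^\perp$ has dimension less than $n-1$ and is therefore a null set. Taking the union over rational $\alpha$ gives (b). □

The proof of Theorem 3.4 uses only (2.4). It therefore also covers the classical DC algorithm $x^{l+1}=\operatorname{argmin}\phi_l$ when $g$ is uniformly convex with modulus $\rho$. In that case, take $t_l=\max\{1,2/\rho\}\,(\phi_l(x^l)-\phi_l(x^{l+1}))$ in place of $\tau_l^2|\zeta_l|$.

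## 4 Examples showing sharpness

We construct functions on $\mathbb R^2$ for which gradient steps behave badly for many tilts at once. These steps are then realized as runs of DCBA.

### 4.1 A nested construction

Let $\nu\in\{1,2\}$. Write the points of $\mathbb R^2$ as $z=(a,y)\in\mathbb R^{2-\nu}\times\mathbb R^\nu$, where $a$ is absent if $\nu=2$. Put

$$q(z):=\tfrac12\|y\|^2,\qquad S(b,r):=\{(a,y)\mid\|y-b\|_\infty\le r\}.$$

For a differentiable function $W$ and $c\in\mathbb R^\nu$, let $W_c(z):=W(z)-c^Ty$. A *$c$-path* of $W$ is a finite or infinite sequence, with at least one step, such that

$$z^{j+1}=z^j-\nabla W_c(z^j)\ne z^j,\qquad W_c(z^{j+1})\le W_c(z^j)-\tfrac12\|z^{j+1}-z^j\|^2 .$$

A function $W$ with Lipschitz gradient is an *$(R,r)$-module* with entry $a^-$ and exit $a^+$ if $0<r\le R/2$ and the following conditions hold for some $b\in\mathbb R^\nu$.

- **(M1)** $W=q$ outside $\operatorname{int}S(0,R)$. Moreover, $S(b,r)\subset S(0,R)$, and $W=\frac12\|y-b\|^2+\text{const}$ on $S(b,r)$.
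- **(M2)** If $\|c\|_\infty\le r$, then $W(a^-,c)\le q(a^-,c)$, and there is a $c$-path of $W$ from $(a^-,c)$ to $(a^+,b+c)$. All its points except the last lie in $\operatorname{int}S(0,R)\setminus S(b,r)$.

The path ends in a region where $W$ is again a shifted copy of $q$. Smaller modules can therefore be inserted there.

**Lemma 4.1** *For $k\ge1$, let $W_k$ be an $(R_k,r_k)$-module whose exit is the entry of $W_{k+1}$. Suppose all gradients have a common Lipschitz constant $L\ge1$. With $r_0:=1$, suppose also that*

$$R_k\le r_{k-1}/2,\qquad\frac{\log r_{k-1}}{\log r_k}\to0,\qquad\frac{\log R_k}{\log r_k}\to\theta. \tag{4.1}$$

*Then there are a function $F$ with $L$-Lipschitz gradient, a point $z^0$ and a compact set $\Gamma\subset\mathbb R^\nu$ with $\dim\Gamma\ge\nu\theta$ such that, for each $c\in\Gamma$, an infinite $c$-path of $F$ starts at $z^0$. Its $y$-components are bounded. After its first step, it consists of translates in $y$ of paths from (M2) for $W_1,W_2,\dots$, in this order.*

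*Proof* Let $b_k$ be the vector belonging to $W_k$. Set

$$N_k:=\lfloor r_{k-1}/R_k\rfloor,\qquad D_k:=\{(2i-1-N_k)R_k\mid i=1,\dots,N_k\}^\nu .$$

We construct functions $F_k$ and finitely many *cells* $S(B,r_k)$ of level $k$ with disjoint interiors. Each cell has a label $u$ such that

$$F_k=\tfrac12\|y-B\|^2+u^Ty+\text{const}\quad\text{on }S(B,r_k).$$

Start with $F_0=q$ and $B=u=0$.

A cell $S(B,r_{k-1})$ with label $u$ contains the sets $S(B+\gamma,R_k)$, $\gamma\in D_k$, whose interiors are disjoint. On such a set,

$$F_{k-1}=\tfrac12\|y-B-\gamma\|^2+(u+\gamma)^Ty+\text{const}.$$

Replace the first term there by $W_k(a,y-B-\gamma)$. Doing this for all cells and all $\gamma$ defines $F_k$. The new cells are $S(B+\gamma+b_k,r_k)$, with labels $u+\gamma$.

By (M1), $F_k-F_{k-1}$ is a finite sum of translates of $W_k-q$. Thus $\nabla F_k$ is Lipschitz. Almost everywhere, its derivative is a Hessian of $F_{k-1}$ or of $W_k$, so by induction the Lipschitz constant is at most $L$. Also,

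$$|F_k-F_{k-1}|\le LR_k^2,\qquad\|\nabla F_k-\nabla F_{k-1}\|\le2LR_k .$$

Since $R_{k+1}\le R_k/4$, the functions $F_k$ converge to a function $F$ with $L$-Lipschitz gradient. Outside the cells of level $k$, we have $F=F_k$.

Let $\Gamma:=\{\sum_{k\ge1}\gamma_k\mid\gamma_k\in D_k\}$. For $c=\sum_k\gamma_k\in\Gamma$, put

$$c_k:=\sum_{i>k}\gamma_i,\qquad B_k:=\sum_{i\le k}(\gamma_i+b_i).$$

The bounds $\|\gamma_i\|_\infty\le r_{i-1}-r_i$ give $\|c_k\|_\infty\le r_k$. Translate the $c_k$-path of $W_k$ by $B_{k-1}+\gamma_k$. The result is a $c$-path of $F_k$ from $(a_k^-,B_{k-1}+c_{k-1})$ to $(a_k^+,B_k+c_k)$.

All its points except the last lie outside the closed cells of level $k$, so $F=F_k$ near them. The last point is the first point of the next piece, where $F=F_{k+1}\le F_k$ by (M2). The pieces therefore join to a $c$-path of $F$ in $S(0,1)$.

Take $z^0=(a_1^-,y^0)$ with $\|y^0\|_\infty=2$. Since $F=q$ near $z^0$, the gradient step leads to $(a_1^-,c)$. It gives the required decrease because $F\le q$ at that point.

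Finally, $\Gamma$ is the $\nu$-th power of a set as in (D), with $N_k$ subintervals of length $2r_k$ and gaps of at least $2R_k-2r_k\ge R_k$. Since $N_kR_k\ge r_{k-1}/2$, that set has dimension at least

$$\liminf_{k\to\infty}\frac{\log\big(r_{k-2}/(2R_{k-1})\big)}{\log(2/r_{k-1})}=\theta. \qquad\square$$

### 4.2 Two modules

**Example 4.2 (A long path in a thin strip)** Let $\nu=1$ and $r=2^{-i}$ with $i\ge1$. Let $\Delta_0,\dots,\Delta_{J-1}$ consist of $(1/r-1)^2$ copies of $r^2$, followed by $r^2,2r^2,4r^2,\dots,r$. Put $\Delta_J:=0$ and $p_j:=\sum_{k<j}\Delta_k$. Then

$$p_0=0,\qquad p_{J-1}=1-r,\qquad p_J=1,\qquad\sum_j\Delta_j^2\le\tfrac73r^2 .$$

Define $U:\mathbb R\to\mathbb R$ by $U(0)=0$ and the following derivative: $U'$ is continuous, vanishes outside $(-r^2,1)$, satisfies $U'(p_j)=-\Delta_j$, and is affine between consecutive points of $-r^2,p_0,\dots,p_J$. Since $0\le\Delta_{j+1}\le2\Delta_j$, the derivative is $1$-Lipschitz and

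$$\tfrac12\Delta_j^2\le U(p_j)-U(p_{j+1})\le\tfrac32\Delta_j^2,\qquad|U|\le4r^2,\qquad|U'|\le r .$$

Fix a smooth function $\chi$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Set

$$W(a,y):=\frac{y^2}2+\chi\Big(\frac yr\Big)\Big[U(a)-5r(y+r)\,\chi\Big(\frac{2(a-1)}r\Big)\Big]-5r(y+2r)\,\chi\Big(\frac yr-5\Big).$$

Its gradient has a Lipschitz constant independent of $r$, and (M1) holds with $R=7r$ and $b=5r$.

Let $|c|\le r$. Then $W(0,c)=q(0,c)$. We have $\nabla W_c(p_j,c)=(-\Delta_j,0)$ for $j<J$ and $\nabla W_c(1,c)=(0,-5r)$. The gradient steps thus visit

$$(p_0,c),\ \dots,\ (p_J,c),\ (1,5r+c).$$

The $j$-th horizontal step decreases $W_c$ by at least $\frac12\Delta_j^2$, since the additional term $-5r(c+r)$ at $p_J$ is nonpositive. The last step decreases $W_c$ by $\frac{25}2r^2+5r^2+U(1)\ge\frac12(5r)^2$.

Hence $W$ is a $(7r,r)$-module with entry $0$ and exit $1$. The reflection $a\mapsto1-a$ gives one with entry $1$ and exit $0$.

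**Example 4.3 (Many steps in a small square)** Let $\nu=2$, $\lambda\in(0,1/2)$ and $H\in\mathbb N$. Start with an axis-parallel square of half-side one. Give each square of half-side $\sigma$ four children, namely its corner subsquares of half-side $\lambda\sigma$, and stop at generation $H$.

List all these squares in post-order: the four subtrees of a square come one after another, followed by the square itself. Let $p_0,\dots,p_J$ be the centers and $\sigma_0,\dots,\sigma_J$ the half-sides, so that $J\ge4^H$. Translate the configuration so that $p_0=0$, and put

$$p_{J+1}:=p_J,\qquad\Delta_j:=p_{j+1}-p_j,\qquad\eta:=\frac{1-2\lambda}4,\qquad r:=\eta\lambda^H,\qquad V_j:=-\frac9{\lambda^2}\sum_{i\le j}\sigma_i^2 .$$

For $j<J$, both $p_j$ and $p_{j+1}$ lie in the parent of square $j$. Thus $\|\Delta_j\|\le3\sigma_j/\lambda$ for all $j$. Prescribe

$$W(y):=\tfrac12\|y-p_{j+1}\|^2+V_j\ \text{ on }S(p_j,r),\qquad W(y):=q(y)\ \text{ for }\|y\|_\infty\ge3,$$

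together with the gradients of these quadratics.

We verify (W) with a constant depending only on $\lambda$. The conditions are clear within a single piece. For $i\ne j$, let $\sigma$ be the half-side of the smallest square of the family containing squares $i$ and $j$. Then $\|p_i-p_j\|_\infty\ge4\eta\sigma$, so the two pieces are at distance at least $2\eta\sigma$. The prescribed gradients on them are $O(\sigma)$. Each subtree is listed consecutively, so

$$|V_i-V_j|\le\frac{9\sigma^2}{\lambda^2(1-4\lambda^2)},$$

and the prescribed values differ by $O(\sigma^2)$. This gives both conditions for such pairs. Finally, the inner pieces lie in $S(0,2)$ and carry bounded data. Their distance from an outer point $y'$ is at least $\|y'\|_\infty/3\ge1$, which settles the remaining pairs.

Thus $W$ extends to $\mathbb R^2$ with a gradient whose Lipschitz constant is independent of $H$. Condition (M1) holds with $R=3$ and $b=p_J$.

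Let $\|c\|_\infty\le r$. The gradient step for $W_c$ sends $p_j+c$ to $p_{j+1}+c$. Since $\|c\|\le\sigma_j$,

$$\tfrac12\|\Delta_j\|^2-c^T\Delta_j\le9\sigma_j^2/\lambda^2\qquad\text{for all }j. \tag{4.2}$$

For $j=0$, this says $W(c)\le q(c)$. For $j<J$, direct calculation and (4.2) give

$$W_c(p_j+c)-W_c(p_{j+1}+c)=\tfrac12\|\Delta_j\|^2-\tfrac12\|\Delta_{j+1}\|^2+c^T\Delta_{j+1}+\frac{9\sigma_{j+1}^2}{\lambda^2}\ge\tfrac12\|\Delta_j\|^2 .$$

Hence $W$ is a $(3,\eta\lambda^H)$-module. For $s>0$, the function $s^2W(\cdot/s)$ is a $(3s,s\eta\lambda^H)$-module with the same Lipschitz constant for its gradient. Each of its paths in (M2) has at least $4^H$ steps, all of length at least $s\eta\lambda^H$.

### 4.3 Optimality of the dimension bounds

**Theorem 4.4** *Let $n\ge2$ and $g=\frac12\|\cdot\|^2$. For each of the following statements, there are a convex function $h$ with Lipschitz gradient, a starting point, and admissible parameters of Algorithm 2.1 with constant trial stepsize, all independent of $v$, for which the statement holds.*

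*(a) The set of tilts for which the algorithm generates a bounded, nonconvergent run has dimension $n-1$.*

*(b) For given $\alpha\in(0,1)$ and $\varepsilon>0$, the set of tilts for which the algorithm generates a bounded run with $\limsup_{\delta\downarrow0}\delta^\alpha N(\delta)>0$ has dimension at least $n-2\alpha-\varepsilon$. These runs satisfy $\sum_l|\zeta_l|^\alpha=\infty$.*

*Proof* We first turn the paths of Lemma 4.1 into runs. For $x=(z,x')\in\mathbb R^2\times\mathbb R^{n-2}$, put

$$\tilde F(x):=F(z)+\tfrac12\|x'\|^2,\qquad h:=g-\tilde F/L .$$

The function $h$ is convex because $\nabla\tilde F$ is $L$-Lipschitz. Choose $x^0=(z^0,0)$, $m=1/2$, $\mu=1/(2L)$, $\bar\tau_l=L$ and any $\beta\in(0,1)$. Consider the tilts $v$ with

$$Lv=(0,c,c')\in\{0\}^{2-\nu}\times\Gamma\times\mathbb R^{n-2}.$$

They form a set of dimension at least $n-2+\nu\theta$.

The first pass through (S.2) gives $d=-\nabla f_v(x^l)$ and $\zeta=-\|d\|^2$. If $d\neq0$, it is a serious step, because $\phi_l(x^l+d)-\phi_l(x^l)=\zeta/2$. The trial point $x^l+Ld$ is the unit gradient step for $Lf_v=\tilde F-(Lv)^T(\cdot)$.

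These gradient steps follow the $c$-path of $F$ in the variable $z$. The variable $x'$ moves to $c'$ in the first step and then stays there. Each step is nonzero and decreases $f_v$ by at least $\|Ld\|^2/(2L)=\mu L^2|\zeta|$, so (S.3) accepts it. The run therefore follows the path, and $|\zeta_l|=\|x^{l+1}-x^l\|^2/L^2$.

(a) Use the modules of Example 4.2, reflecting every second one. Let $r_k$ decrease fast enough for (4.1). Then $\nu=\theta=1$, so the tilts above form a set of dimension at least $n-1$. The first coordinate of each run stays in $[0,1]$ and takes both values $0$ and $1$ infinitely often. The runs are thus bounded and nonconvergent. Theorem 3.4(a) gives the matching upper bound on the dimension.

(b) Choose $\lambda\in(2^{-1/\alpha},1/2)$. Use the modules of Example 4.3 with depths $H_k$ and scaling factors $(2^{1/\alpha}\lambda)^{-H_k}$. Their sizes are

$$R_k=3\,(2^{1/\alpha}\lambda)^{-H_k},\qquad r_k=\eta\,2^{-H_k/\alpha}.$$

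If $H_k$ grows fast enough, then (4.1) holds with $\theta=1+\alpha\log_2\lambda$. The tilts form a set of dimension at least $n+2\alpha\log_2\lambda$. This exceeds $n-2\alpha-\varepsilon$ when $\lambda$ is close to $1/2$.

The runs are bounded, and all steps up to the end of the $k$-th module have length at least $r_k$. For $\delta_k:=r_k^2/L^2$, it follows that

$$N(\delta_k)\ge4^{H_k}=(\eta/L)^{2\alpha}\,\delta_k^{-\alpha}.$$

By the proof of Corollary 3.5, this is incompatible with $\sum_l|\zeta_l|^\alpha<\infty$. □

## 5 Concluding remarks

For arbitrary convex components, the subsequential convergence theorem of [14] becomes a theorem on the entire sequence once a set of tilts of dimension at most $n-1$ is removed. For bounded runs and $n\ge2$, the bound $o(\delta^{-\alpha})$ on the number of serious steps can fail only on a set of dimension at most $n-2\alpha$. For $n\ge2$, both bounds are optimal over all problems and admissible parameters, even for components with Lipschitz gradients.

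The examples use a large constant trial stepsize and a correspondingly small $\mu$. We have not shown sharpness for every fixed choice of parameters. We also leave open whether the tilts with a bounded nonconvergent run can form a set of positive $\mathcal H^{n-1}$-measure.
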